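# Testing General Hypotheses about Covariance Matrices in Any Dimension and with Any Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sattler, Bathke and Pauly showed that any linear hypothesis about the covariance matrices of several groups can be tested with a quadratic form and a bootstrap. Their theory fixes the dimension, the number of groups, the hypothesis and the distributions, and it needs proportional sample sizes and finite fourth moments. We construct an ANOVA-type test whose bootstrap error obeys one bound in all designs with finite second moments and at least eight observations per group. The bound depends only on the share of the bootstrap standard error due to the most influential block of observations, and it has a converse. Under a uniform version of the fourth moment assumption, the test is asymptotically exact uniformly over all dimensions, numbers of groups and hypothesis matrices. It can also be exact when fourth moments are infinite. For homogeneity of $a$ groups of size $n$ in dimension $d$, with independent components having $q\in(2,4)$ moments, it suffices that $d^{q-2}/(n\sqrt a)^{4-q}\to\infty$. Below this threshold no test attains the separation rate available for normal data.

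## 1. Motivation and Introduction

Covariance matrices enter a multivariate analysis both as effect measures and as the subject of model checks. The questions asked about them vary widely. One may compare whole matrices, variances or traces, across groups or across the cells of a factorial layout. Often the variables outnumber the subjects, the groups are many and small, or the data have heavy tails. A test that is valid in all these situations spares the user a choice between asymptotic regimes.

For fixed dimension, Sattler, Bathke and Pauly (2022) treat all such questions at once. Their Theorem 2 and Corollaries 1 and 2 give a weighted $\chi^2$ limit and two consistent bootstraps for an arbitrary linear hypothesis. They leave open whether this generality can be kept in high dimensions, and they note that heavy tails are excluded.

High-dimensional procedures mostly address one hypothesis each. Examples are Schott (2007), Chen, Zhang and Zhong (2010), Li and Chen (2012), Zhang, Wang and Zhu (2022) and, for many groups, Mei, Wang and Yao (2026). Among recent bootstrap results, Shu and Zhu (2026) compare two covariance matrices under eighth moments, with bounds that require fewer covariance parameters than observations. Chakraborty and Das (2026) treat norms of general U-statistics. For covariances they also need eighth moments, and their bounds depend on the spectrum and in general on the dimension. Heavy tails are studied for one particular statistic by Chen, Pan and Wang (2026).

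The work closest to ours in method is Wang and Xu (2022). They compare two mean vectors under arbitrary covariance matrices by attaching random signs to differences of observations, and we borrow this device. Applied to outer products, their theory would need known means and a uniform eighth moment bound, and it concerns two large groups.

This article gives a test for all linear hypotheses together with an error bound that assumes only second moments (Theorem 2). The resulting condition is also necessary for consistency in Mallows distance (Theorem 3). It is a quadratic counterpart of the classical conditions on the largest term of a sum (O'Brien, 1980; Mammen, 1992). The theories of quadratic forms and their bootstrap in de Jong (1987), Dehling and Mikosch (1994) and Mossel, O'Donnell and Oleszkiewicz (2010) assume a finite variance, which our statistic need not have.

Section 2 describes the model. Section 3 introduces the statistic and its weighted $\chi^2$ approximation. Section 4 contains the bootstrap, the main theorem and its consequences, and Section 5 concludes. All proofs are in the Appendix.

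## 2. Statistical Model and Hypotheses

We observe independent $d$-dimensional vectors
$$X_{it}=\mu_i+\epsilon_{it},\qquad i=1,\dots,a,\quad t=1,\dots,n_i .$$
Within group $i$ the errors are identically distributed and centered, with covariance matrix $V_i\ge0$. The only standing assumptions are $E\|\epsilon_{i1}\|^2<\infty$ and $n_i\ge8$.

Let $p=d(d+1)/2$, $v_i=\operatorname{vech}(V_i)$ and $v=(v_1^\top,\dots,v_a^\top)^\top$. For an arbitrary matrix $C=(C_1,\dots,C_a)\in\mathbb R^{m\times ap}$ and $\zeta\in\mathbb R^m$ we test
$$\mathcal H_0:\ Cv=\zeta,$$
and we write $\delta=Cv-\zeta$. As in Sattler, Bathke and Pauly (2022), this includes the following problems.

(a) **Homogeneity of covariance matrices:** $C=P_a\otimes I_p$ and $\zeta=0$, where $P_a$ is the centering matrix.

(b) **Given entries or a given linear structure:** $a=1$, and the rows of $C$ list the constraints.

(c) **Factorial effects on variances, traces or whole matrices:** $C$ is the Kronecker product of a contrast matrix and a matrix that extracts the parameters of interest.

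Limits refer to an arbitrary sequence of designs, along which $d,a,m,n_i,C,\zeta$ and the distributions may all change. We write $\|\cdot\|_F$ for the Frobenius norm.

## 3. The Test Statistic and its Asymptotics

Choose integers $r_i,b_i\ge2$ with $\nu_i:=2r_ib_i\le n_i$. The default choice is $b_i=\lfloor\sqrt{n_i/2}\rfloor$ and $r_i=\lfloor n_i/(2b_i)\rfloor$. From group $i$ form $r_i$ disjoint blocks, each made of two halves of $b_i$ observations. Blocks are indexed by $k,l$, and $\mathcal K_i$ is the set of blocks of group $i$.

For $k\in\mathcal K_i$ let $S_k,S_k'$ be the unbiased empirical covariance matrices of the two halves. Put
$$U_k=\frac{C_i\operatorname{vech}(S_k+S_k')}{2r_i},\qquad D_k=\frac{C_i\operatorname{vech}(S_k-S_k')}{2r_i}.$$
With $\bar U_i$ the mean of the $U_k$ in group $i$, our centered ANOVA-type statistic is
$$T=\Big\|\sum_kU_k-\zeta\Big\|^2-\sum_{i=1}^a\frac{r_i}{r_i-1}\sum_{k\in\mathcal K_i}\|U_k-\bar U_i\|^2. \tag{3.1}$$

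Set $w_{kk}=0$, $w_{kl}=r_i/(r_i-1)$ for distinct $k,l\in\mathcal K_i$, and $w_{kl}=1$ for blocks of different groups. Expanding (3.1) in $W_k=U_k-EU_k$ gives
$$T=\|\delta\|^2+2\Big\langle\delta,\sum_kW_k\Big\rangle+T_0,\qquad T_0=\sum_{k,l}w_{kl}\langle W_k,W_l\rangle. \tag{3.2}$$
Thus $T$ is unbiased for $\|\delta\|^2$, and $T=T_0$ under $\mathcal H_0$.

For the rest of this section, suppose that fourth moments exist. The empirical covariance matrix of $b$ observations satisfies
$$S-V=\frac1b\sum_t(\epsilon_t\epsilon_t^\top-V)-\frac1{b(b-1)}\sum_{t\ne t'}\epsilon_t\epsilon_{t'}^\top, \tag{3.3}$$
and the two terms are uncorrelated. Let $\Sigma_i=\operatorname{Cov}(\operatorname{vech}(\epsilon_{i1}\epsilon_{i1}^\top))$, and let $\Xi_i$ be the same matrix for $N(0,V_i)$ errors. For $k\in\mathcal K_i$ we obtain
$$\Gamma_i:=r_i\operatorname{Cov}(W_k)=r_i\operatorname{Cov}(D_k)=\frac1{\nu_i}C_i\Big(\Sigma_i+\frac{\Xi_i}{b_i-1}\Big)C_i^\top .$$
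With $\Gamma=\sum_i\Gamma_i$,
$$\sigma^2:=\operatorname{Var}(T_0)=2\|\Gamma\|_F^2+2\sum_i\frac{\|\Gamma_i\|_F^2}{r_i-1}\le 2\|\Gamma\|_F^2\Big(1+\frac1{\min_ir_i-1}\Big). \tag{3.4}$$

We use one assumption on the distributions and one on the design.

**(U)** There is a fixed function $\omega$, with $\omega(u)\to0$ as $u\to\infty$, with the following property. For all $i$ and all symmetric $B$, the variable $Y=\epsilon_{i1}^\top B\epsilon_{i1}-\operatorname{tr}(BV_i)$ has finite variance and
$$E[Y^2\mathbf 1\{Y^2>uEY^2\}]\le\omega(u)EY^2 .$$

**(D)** $\Gamma\ne0$ and $\rho:=\max_i\|\Gamma_i\|_F/(r_i\|\Gamma\|_F)\to0$.

For finitely many fixed distributions, (U) is equivalent to finite fourth moments. In arbitrary dimension it holds for all linear images of vectors with i.i.d. entries from a fixed law with finite fourth moment. It also holds for normal scale mixtures whose scale has a fixed law with finite fourth moment.

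Assumption (D) holds whenever $\Gamma\neq0$ and $\min_ir_i\to\infty$. Since $\|\Gamma\|_F^2\ge\sum_i\|\Gamma_i\|_F^2$, it also holds for bounded sample sizes if $a\to\infty$ and the $\|\Gamma_i\|_F$ are positive and of the same order. The requirement $\Gamma\ne0$ is automatic if $C\ne0$ and all $V_i>0$.

Let $G\sim N(0,\Gamma)$ and $G_{ij}\sim N(0,\Gamma_i)$ be independent, and define
$$T_G(\delta)=\|\delta+G\|^2-\sum_{i=1}^a\frac1{r_i-1}\sum_{j=1}^{r_i-1}\|G_{ij}\|^2 .$$
In particular, $T_G(0)$ is a weighted sum of independent $\chi_1^2$ variables.

**Theorem 1.** *Under (U) and (D), if $\|\delta\|^2=O(\sigma)$, then*
$$\sup_x|P(T\le x)-P(T_G(\delta)\le x)|\to0 .$$

In the framework of Sattler, Bathke and Pauly, with the default blocks, this gives the centered form of their limit law for the ANOVA-type statistic.

## 4. Resampling Procedures

The weights in Theorem 1 are unknown, and the existing bootstrap does not recover them in high dimensions.

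**Remark 1.** Take one sample of size $n\to\infty$ from $N(0,I_d)$ and test that all variances equal one. The quadratic form $n\sum_j(S_{jj}-1)^2$ has variance $O(d)$. Its parametric bootstrap version is the squared norm of a normal vector whose covariance matrix has rank at most $n$ and trace $(2+o_P(1))d$. The bootstrap variance is therefore at least of order $d^2/n$. If $d/n\to\infty$, fact (F1) of the Appendix shows that the bootstrap law gives vanishing mass to every interval of length $O(\sqrt d)$, so it is inconsistent. Wang and Xu (2022) discuss the same effect for means.

### 4.1 Wild Bootstrap

Let $e_k$ be independent random signs, independent of the data, and define
$$h_{kl}=w_{kl}\langle D_k,D_l\rangle,\qquad T^*=\sum_{k,l}e_ke_lh_{kl}.$$
Let $F^*$ be the conditional distribution function of $T^*$ given the data, and let $c^*=\inf\{x:F^*(x)\ge1-\alpha\}$. The test is
$$\varphi=\mathbf 1\{T>c^*\}.$$

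The influence of block $k$ and the bootstrap standard error are
$$R_k=\Big(\sum_lh_{kl}^2\Big)^{1/2},\qquad \hat\sigma=\Big(2\sum_kR_k^2\Big)^{1/2}.$$
Second moments of the observations suffice for $s:=E\hat\sigma<\infty$. We exclude the trivial case $s=0$, in which $T_0=T^*=0$ almost surely. Put
$$\lambda=\frac{E\max_kR_k}{s}.$$
Let $F_0$ be the distribution function of $T_0$, and let $\mathcal M(F,F')=\int|F-F'|$ denote the Mallows distance. The following is our main result.

**Theorem 2.** *There is an absolute constant $K$ such that, for every design of Section 2, every choice of blocks, and under both the null hypothesis and the alternative,*
$$E\sup_x|F^*(x)-F_0(x)|+\frac{E\,\mathcal M(F^*,F_0)}{s}+E\Big|\frac{\hat\sigma}s-1\Big|\le K\lambda^{1/108}.$$

**Corollary 1.** *For an absolute constant $K$ and every $\alpha\in(0,1)$:*

*(a) Under $\mathcal H_0$, $|E\varphi-\alpha|\le K\lambda^{1/216}$.*

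*(b) If $\delta\ne0$, then $1-E\varphi\le K\big(\sqrt s/\|\delta\|+s/(\sqrt\alpha\|\delta\|^2)\big)$.*

For the converse, let $\iota=\max_kER_k/s$. Exchangeability within groups and the Cauchy–Schwarz inequality give $\iota\le(2\min_ir_i)^{-1/2}$. So $\iota\to0$ holds for all distributions once $\min_ir_i\to\infty$.

**Theorem 3.** *Along any sequence of designs, the following are equivalent:*

*(i) $\lambda\to0$.*

*(ii) $\iota\to0$ and $E\,\mathcal M(F^*,F_0)/s\to0$.*

*(iii) $\iota\to0$ and $\hat\sigma/s\to1$ in probability.*

### 4.2 Finite Fourth Moments

To assess the cost of forming blocks, let $\Psi=\sum_iC_i\Sigma_iC_i^\top/n_i$ and $G_\Psi\sim N(0,\Psi)$. The ANOVA-type test in the Gaussian limit experiment, with $\Psi$ known, has power $P(\|\delta+G_\Psi\|^2>c_\Psi)$. Here $c_\Psi$ is the $(1-\alpha)$-quantile of $\|G_\Psi\|^2$.

Let $\bar T$ be the average of $T$ over all orderings of the observations within groups. This is the complete U-statistic for $\|Cv-\zeta\|^2$. For the Frobenius distance between two covariance matrices, it is the statistic of Li and Chen (2012).

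**Corollary 2.** *Assume (U) and (D).*

*(a) We have $\lambda\to0$ and $s/\sigma\to1$. Hence $E\varphi\to\alpha$ under $\mathcal H_0$, and $E\varphi\to1$ if $\|\delta\|^2/\sigma\to\infty$.*

*(b) Suppose also that $\min_ir_i\to\infty$, $\|\Gamma-\Psi\|_F=o(\sigma)$ and $\|\delta\|^2=O(\sigma)$. Then $E(T-\bar T)^2=o(\sigma^2)$. Both $\varphi$ and $\mathbf 1\{\bar T>c^*\}$ reject with probability $P(\|\delta+G_\Psi\|^2>c_\Psi)+o(1)$.*

The sequence of designs is arbitrary. So for given $\omega$, the size tends to $\alpha$ as $\min_ir_i\to\infty$, uniformly over all $d$, $a$, $C$, sample size ratios and covariance matrices with $\Gamma\ne0$.

With the default blocks and $\min_in_i\to\infty$, the condition on $\Gamma-\Psi$ holds in the framework of Sattler, Bathke and Pauly whenever their limit law is nondegenerate. In any dimension it holds if $\Xi_i\le K\Sigma_i$ for a fixed $K$. This covers normal scale mixtures and i.i.d. entries with kurtosis above one.

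**Remark 2.** Wald-type or diagonal weights can be included. Compute a weight matrix $\hat E\ge0$ from observations outside the blocks, and replace $(C,\zeta)$ by $(\hat E^{1/2}C,\hat E^{1/2}\zeta)$. By the uniformity in $C$, the size still tends to $\alpha$ under (U) and $\min_ir_i\to\infty$, provided that $\hat E^{1/2}\Gamma\ne0$ with probability tending to one. The matrix $\hat E$ need not converge.

### 4.3 Infinite Fourth Moments

Theorem 2 also applies when $T$ has no variance. Fix $q\in(2,4)$ and $K_0\ge4$, and put $\gamma=q/2$.

**(H)** $\epsilon_{it}=L_iz_{it}$, where $z_{it}$ has independent entries with mean zero, variance one and $q$-th absolute moment at most $K_0$.

With $\ell_{ij}$ the columns of $L_i$, define
$$g_{ij}=C_i\operatorname{vech}(\ell_{ij}\ell_{ij}^\top),\qquad g_{ijj'}=C_i\operatorname{vech}(\ell_{ij}\ell_{ij'}^\top+\ell_{ij'}\ell_{ij}^\top),$$
$$\Omega_i=\frac{\sum_{j<j'}g_{ijj'}g_{ijj'}^\top}{2r_i(b_i-1)},\qquad\Omega=\sum_i\Omega_i,$$
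$$\Theta^\gamma=\sum_{i,j}\nu_i^{1-\gamma}\Big[(g_{ij}^\top\Omega g_{ij})^{\gamma/2}+\sum_{i',j'}\nu_{i'}^{1-\gamma}|\langle g_{ij},g_{i'j'}\rangle|^\gamma\Big].$$

**Theorem 4.** *Assume (H). Suppose that (D) holds with $\Omega_i$ in place of $\Gamma_i$, and that $\Theta=o(\|\Omega\|_F)$. Then $\lambda\to0$. Hence $E\varphi\to\alpha$ under $\mathcal H_0$. Moreover, $E\varphi\to1$ if $\|\delta\|^2/\|\Omega\|_F\to\infty$.*

For normal data $\Omega\le\Gamma$, so this separation rate is as good as the one in Corollary 2(a) under normality. For the homogeneity hypothesis the condition on $\Theta$ is explicit, and it is sharp among all tests.

**Corollary 3.** *Consider $\mathcal H_0:V_1=\dots=V_a$ with $C=P_a\otimes I_p$, $a\ge2$, $n_i=n$, $an\to\infty$ and the default blocks. Let the model consist of all laws satisfying (H) with $d\times d$ matrices $L_i$ whose singular values lie in $[1/K_0,K_0]$. Put*
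$$\tau=\frac{d^{\,q-2}}{(n\sqrt a)^{4-q}} .$$

*(a) If $\tau\to\infty$, then $E\varphi\to\alpha$ under $\mathcal H_0$, and $E\varphi\to1$ whenever $\|\delta\|^2/(d\sqrt a/n)\to\infty$.*

*(b) If $\tau\to0$, then every sequence of tests with size at most $\alpha+o(1)$ in this model has power at most $\alpha+o(1)$ against some alternatives with $\|\delta\|^2/(d\sqrt a/n)\to\infty$.*

For example, with three moments and eight observations in each of $a\to\infty$ groups, the test is asymptotically exact as soon as $d/\sqrt a\to\infty$.

## 5. Conclusion & Outlook

One test covers all linear hypotheses about covariance matrices, in fixed or growing dimension and with few large or many small groups. Its validity is governed by the ratio $\lambda$. With uniformly integrable quadratic forms and growing groups, this ratio vanishes for every nontrivial hypothesis. In high dimensions it can vanish without fourth moments.

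Several questions remain open. The exponent in Theorem 2 is small, so the bound establishes uniformity and is not a numerical guarantee. Under their stronger assumptions, Chakraborty and Das (2026) obtain better rates. The converse concerns the Mallows distance, and we do not claim it for the size of the test alone. Weights estimated from the blocks themselves are not covered, and we have not studied finite-sample behavior by simulation.

## 6. Appendix

### 6.1 Preliminaries

Constants $K$ may change from line to line. They are absolute in Section 6.2, and elsewhere they may depend on the constants in the assumptions. We write $E^*$ and $P^*$ for integration over the signs, and $H=(h_{kl})$. We use four known facts.

**(F1)** A polynomial $Y$ of degree at most two in jointly normal variables satisfies $\sup_xP(|Y-x|\le\eta)\le K(\eta/\sqrt{\operatorname{Var}Y})^{1/2}$ (Carbery and Wright, 2001).

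**(F2)** Let $Y=\sum_{k<l}a_{kl}e_ke_l$ have variance one, where $a_{kl}=a_{lk}$ and $a_{kk}=0$. Replacing the signs by independent standard normal variables changes its distribution function by at most $K(\max_k\sum_la_{kl}^2)^{1/16}$ (Mossel et al., 2010, Theorem 2.1).

**(F3)** Let $2<q\le4$. A multilinear polynomial $Y$ of degree at most four in independent standardized variables with $q$-th absolute moments at most $K_0$ satisfies $\|Y\|_q\le K(q,K_0)\|Y\|_2$ (hypercontractivity; Mossel et al., 2010, Section 3).

**(F4)** Independent centered Euclidean vectors satisfy $E\|\sum Y_j\|^\gamma\le2^\gamma E(\sum\|Y_j\|^2)^{\gamma/2}\le4\sum E\|Y_j\|^\gamma$ for $1\le\gamma\le2$. This follows by symmetrization.

Centering the contributions of the two halves gives
$$W_k=A_k+A_k',\qquad D_k=A_k-A_k'.$$
All $A_k,A_k'$ are independent and centered, and $A_k'$ has the law of $A_k$. In particular, $D_k$ is symmetric and $A_k=E[D_k\mid A_k]$.

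### 6.2 Proofs under Second Moments

Let $\hat\sigma_{-k}$ and $\hat\sigma_{-kl}$ be computed after deleting the indicated rows and columns of $H$. Thus $\hat\sigma^2=\hat\sigma_{-k}^2+4R_k^2$. Define seminorms
$$\phi_k(x)=E\Big(\sum_lw_{kl}^2\langle x,D_l\rangle^2\Big)^{1/2},$$
so that $\phi_k(D_k)=E[R_k\mid D_k]$. The next lemma uses the standard decoupling by a random partition; see de la Peña and Giné (1999).

**Lemma 1.**

*(a) $E|T_0|\le Ks$.*

*(b) $E\max_k\phi_k(D_k)\le4E\max_kR_k$.*

*(c) For $u\ge\max(1,s)$ and $\mathcal G_k=\{\phi_k(D_k)\le u\}$,*
$$\sum_{k,l}E\big[\min(h_{kl}^2,|h_{kl}|)\mathbf 1_{\mathcal G_k\cap\mathcal G_l}\big]\le4us .$$

*Parts (b) and (c) hold for any independent integrable vectors $D_k$.*

**Proof.** Let $J$ contain each block independently with probability $1/2$.

(a) Put $Q_J(x)=\sum_{k\in J,l\notin J}w_{kl}\langle x_k,x_l\rangle$. Then $T_0=4E_JQ_J(W)$. For fixed $J$, the variable $Q_J(W)$ is a sum of four terms, each with the law of $Q_J(A)=E[Q_J(D)\mid A]$. Inserting random signs gives $E|Q_J(D)|\le E\|H\|_F\le s$.

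(b) Let $\phi_k^J$ be defined like $\phi_k$, with the sum restricted to $l\notin J$. Conditioning on the blocks in $J$ gives
$$E\max_kR_k\ge E\max_k\mathbf 1\{k\in J\}\phi_k^J(D_k).$$
Now average over $J$. By Jensen's inequality for the Euclidean norm, $E_J[\mathbf 1\{k\in J\}\phi_k^J(x)]\ge\phi_k(x)/4$.

(c) For $k\neq l$ we have, on $\mathcal G_k\cap\mathcal G_l$,
$$E[\hat\sigma\mid D_k,D_l]\le2|h_{kl}|+E\hat\sigma_{-kl}+2\phi_k(D_k)+2\phi_l(D_l)\le7u\max(1,|h_{kl}|).$$
By Jensen's inequality, $E[h_{kl}^2/\hat\sigma\mid D_k,D_l]\ge\min(h_{kl}^2,|h_{kl}|)/(7u)$ on this event, with $0/0=0$. Sum over $k,l$ and use $\sum_{k,l}h_{kl}^2/\hat\sigma=\hat\sigma/2$. ∎

**Proof of Theorem 2.** Rescale $C$ so that $s=1$. By Lemma 1(a), the left side is bounded by a constant, so we may assume $\lambda\le1/8$.

*Step 1: truncation.* Lemma 1(b) and Jensen's inequality give $E\max_k\phi_k(A_k)\le4\lambda$. So with probability at least $1/2$, no $\phi_k(A_k)$ exceeds one. Consider the disjoint events that $k$ is the only index with $\phi_k(A_k)>1$. By independence,
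$$\sum_kE\big[\phi_k(A_k)\mathbf 1\{\phi_k(A_k)>1\}\big]\le8\lambda .$$

Let $\tilde A_k$ be $A_k\mathbf 1\{\phi_k(A_k)\le1\}$ minus its mean, and define $\tilde A_k'$ likewise. A tilde marks all quantities built from these vectors. Then
$$\phi_k(\tilde D_k)\le2,\qquad\sum_kE\big[\phi_k(W_k-\tilde W_k)+\phi_k(D_k-\tilde D_k)\big]\le64\lambda. \tag{6.1}$$

For fixed $x$, the vector $(w_{kl}\langle x,A_l\rangle)_l$ has expected norm at most $\phi_k(x)$, by Jensen's inequality. Truncation does not increase this expectation, and centering at most doubles it. So if $Z$ is any of the families $W,D,\tilde W,\tilde D$, then, using (F4) for the second bound,
$$E\Big(\sum_lw_{kl}^2\langle x,Z_l\rangle^2\Big)^{1/2}\le4\phi_k(x),\qquad E\Big|\sum_lw_{kl}\langle x,Z_l\rangle\Big|\le8\phi_k(x). \tag{6.2}$$

Next write
$$T_0-\tilde T_0=\sum_{k,l}w_{kl}\langle W_k-\tilde W_k,W_l+\tilde W_l\rangle,$$
$$h_{kl}-\tilde h_{kl}=w_{kl}\langle D_k-\tilde D_k,D_l\rangle+w_{kl}\langle\tilde D_k,D_l-\tilde D_l\rangle .$$
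In the last line, bound the Frobenius norm of the first matrix by the sum of its row norms, and that of the second by the sum of its column norms. Independence of the blocks, (6.1) and (6.2) give $E|T_0-\tilde T_0|+E\|H-\tilde H\|_F\le K\lambda$. Consequently,
$$E|T_0-\tilde T_0|+E|T^*-\tilde T^*|+E|\hat\sigma-\tilde\sigma|+E\max_k\tilde R_k\le K\lambda. \tag{6.3}$$
Moreover, $\tilde\phi_k(\tilde D_k)\le4\phi_k(\tilde D_k)\le8$.

*Step 2: a Lindeberg sum.* We show that
$$\Lambda:=\sum_kE\min(\tilde R_k,\tilde R_k^3)\le K\lambda^{1/3}. \tag{6.4}$$
Let $u\ge1$. On $\{\tilde\sigma_{-k}\le u\}$ we have $\tilde\sigma^2\le5u^2\max(1,\tilde R_k^2)$, and hence
$$\min(\tilde R_k,\tilde R_k^3)\le5u^2\tilde R_k^3/\tilde\sigma^2 .$$
Since $\sum_k\tilde R_k^3/\tilde\sigma^2\le\max_k\tilde R_k$, these events contribute at most $Ku^2\lambda$ to $\Lambda$.

On the complementary events, use
$$\min(\tilde R_k,\tilde R_k^3)\le\sum_l\min(\tilde h_{kl}^2,|\tilde h_{kl}|).$$
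For $l\ne k$ we have $E[\tilde\sigma_{-k}\mid\tilde D_k,\tilde D_l]\le E\tilde\sigma+2\tilde\phi_l(\tilde D_l)\le K$. The conditional probability of $\{\tilde\sigma_{-k}>u\}$ is thus at most $K/u$. Lemma 1(c), applied to the truncated vectors, gives $\sum_{k,l}E\min(\tilde h_{kl}^2,|\tilde h_{kl}|)\le K$. Therefore $\Lambda\le K(u^2\lambda+1/u)$, and $u=\lambda^{-1/3}$ yields (6.4).

For Steps 3 and 4, put $\theta=\lambda^{1/12}$, so that $\Lambda\le K\theta^4$. Let $f$ satisfy $|f'|\le1$, $|f''|\le K/\theta$ and $|f'''|\le K/\theta^2$.

*Step 3: the unconditional law.* Replace $\tilde A_k'$ by $-\tilde A_k'$ in $\tilde T_0$, one block at a time. At the end we obtain $\sum_{k,l}\tilde h_{kl}$, which has the unconditional law of $\tilde T^*$ by symmetry. Step $k$ changes $y_k+\xi_k$ into $y_k-\xi_k$, where $y_k$ does not involve $\tilde A_k'$ and
$$\xi_k=2\sum_lw_{kl}\langle\tilde A_k',\tilde A_l\pm\tilde A_l'\rangle .$$
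We have $E[f'(y_k)\xi_k]=0$, and
$$|f(y+\xi)-f(y-\xi)-2f'(y)\xi|\le K\theta^{-2}\min(|\xi|,|\xi|^3).$$

Let $\chi(x)=|x|^3$ for $|x|\le1$ and $\chi(x)=3|x|-2$ otherwise. This function is convex, lies between $\min(|x|,|x|^3)$ and three times that value, and satisfies $\chi(cx)\le3\max(1,|c|^3)\chi(x)$.

The variable $\xi_k/2$ is a sum of two terms, each distributed as $\sum_l\pm w_{kl}\langle\tilde A_k,\tilde A_l\rangle$ for some fixed signs. This sum is the conditional expectation of $\sum_l\pm\tilde h_{kl}$ given all $\tilde A_l$. By symmetry, $\sum_l\pm\tilde h_{kl}$ has the law of $\sum_le_l\tilde h_{kl}$. The inequalities of Jensen and Khintchine give
$$E\chi(\xi_k)\le KE\chi\Big(\sum_le_l\tilde h_{kl}\Big)\le KE\chi(\tilde R_k).$$
Summing over $k$,
$$|Ef(\tilde T_0)-Ef(\tilde T^*)|\le K\Lambda/\theta^2\le K\theta. \tag{6.5}$$

*Step 4: concentration.* Let $Z$ be an integrable function of the blocks. Suppose that for each $k$ there is a variable $Z_k$, not involving block $k$, with
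$$|Z-Z_k|\le K\min(\tilde R_k,\tilde R_k^2/\theta).$$
With $E_k$ the conditional expectation given the first $k$ blocks,
$$Z-EZ=\sum_k(E_k-E_{k-1})(Z-Z_k).$$
Split $Z-Z_k$ according to whether $\tilde R_k\le1$ or not. Bound the first resulting martingale in $L^2$ and the second termwise in $L^1$. This gives
$$E|Z-EZ|\le K(\sqrt\Lambda/\theta+\Lambda)\le K\theta .$$

The hypothesis holds for $Z=(\theta^2+\tilde\sigma^2)^{1/2}$, because $\tilde\sigma^2-\tilde\sigma_{-k}^2=4\tilde R_k^2$. It also holds for $Z=E^*f(\tilde T^*)$. Indeed, block $k$ adds $2e_k\sum_le_l\tilde h_{kl}$ to $\tilde T^*$, and the linear Taylor term vanishes on averaging over $e_k$.

Convolution with the $N(0,\theta^2)$ density changes a 1-Lipschitz function by at most $\theta$ and gives it the required derivative bounds. Together with (6.3) and (6.5), we obtain for every 1-Lipschitz $f$
$$E|E^*f(T^*)-Ef(T_0)|\le K\theta,\qquad E|\hat\sigma-1|\le K\theta. \tag{6.6}$$

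*Step 5: the Mallows distance.* Let $\eta\in(0,1]$ and $u\ge2$. Convolve $F^*$ and $F_0$ with the uniform law on $[0,\eta]$. This changes $\mathcal M$ by at most $\eta$. Each value of a smoothed distribution function is the expectation of an $\eta^{-1}$-Lipschitz function. By (6.6), the interval $[-u,u]$ contributes at most $Ku\theta/\eta$ to the expected distance.

The rest of the line contributes at most $Ef(T^*)+Ef(T_0)$, where $f(x)=(|x|-u+1)_+$. Since $E^*T^{*2}=\hat\sigma^2$, we have $E^*f(T^*)\le|\hat\sigma-1|+1/(u-1)$. By (6.6), this contribution is at most $K(\theta+1/u)$. Taking $\eta=\theta^{1/3}$ and $u=2\theta^{-1/3}$ gives
$$E\,\mathcal M(F^*,F_0)\le K\theta^{1/3}.$$

*Step 6: the Kolmogorov distance.* Put $\kappa=\sup_x|F^*(x)-F_0(x)|$ and $\mathcal C(\eta)=\sup_xP^*(x\le T^*\le x+\eta)$. Monotonicity gives
$$\kappa\le\mathcal M(F^*,F_0)/\eta+\mathcal C(\eta).$$
On $\{\hat\sigma\ge1/2\}$, facts (F1) and (F2) give $\mathcal C(\eta)\le K(\eta^{1/2}+\max_kR_k^{1/8})$. The complement has probability at most $K\theta$. With $\eta=\theta^{2/9}$ we conclude that
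$$E\kappa+E\mathcal C(\eta)\le K\theta^{1/9}=K\lambda^{1/108}. \tag{6.7}$$
∎

**Proof of Corollary 1.** (a) By (6.7), the largest jump $j_0$ of $F_0$ is at most $E[2\kappa+\mathcal C(0)]\le K\lambda^{1/108}$. On $\{\kappa\le\eta\}$, the inequality $T_0>c^*$ implies $F_0(T_0)\ge1-\alpha-\eta$. On the same event, $T_0\le c^*$ implies $F_0(T_0)\le1-\alpha+\eta+j_0$. The law of $F_0(T_0)$ is within Kolmogorov distance $j_0$ of the uniform law. Hence
$$|E\varphi-\alpha|\le\eta+2j_0+E\kappa/\eta,$$
and we take $\eta=\lambda^{1/216}$.

(b) Choose two disjoint sets of blocks, each containing $\lfloor r_i/2\rfloor$ blocks of group $i$ for every $i$. Let $x$ and $x'$ be the sums of the $D_k$ over these sets. They are i.i.d., and inserting random signs shows that $E|\langle x,x'\rangle|\le s$. Therefore
$$(E|\langle\delta,x\rangle|)^2\le\|\delta\|^2\,\big\|E[\operatorname{sign}(\langle\delta,x\rangle)\,x]\big\|^2\le\|\delta\|^2E|\langle x,x'\rangle|\le\|\delta\|^2s .$$
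All blocks can be divided into three sets, each with at most $\lfloor r_i/2\rfloor$ blocks of group $i$. Jensen's inequality then gives $E|\langle\delta,\sum_kW_k\rangle|\le6\|\delta\|\sqrt s$. Also $E|T_0|\le Ks$, and $c^*\le\hat\sigma/\sqrt\alpha$ by Chebyshev's inequality. The claim follows from (3.2) and Markov's inequality. ∎

**Proof of Theorem 3.** Let $s=1$. Statement (i) implies (ii) by Theorem 2 and $\iota\le\lambda$.

Assume (ii). Take an independent copy of the data, with bootstrap law $F^{*\prime}$ and standard error $\hat\sigma'$. Given both data sets, couple the two bootstrap statistics through their quantile functions, and let $Y$ be their difference. Hölder's inequality and (F3) give
$$|\hat\sigma-\hat\sigma'|\le\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}\le K\mathcal M(F^*,F^{*\prime})^{1/3}(\hat\sigma+\hat\sigma')^{2/3}.$$
Hence $E|\hat\sigma-1|\le E|\hat\sigma-\hat\sigma'|\le K(E\,\mathcal M(F^*,F_0))^{1/3}\to0$, which gives (iii).

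Assume (iii). Since $\hat\sigma\ge0$ has mean one, $\beta:=E|\hat\sigma-1|\to0$. Fix $\eta\in(0,1/2)$ and $u\ge1$, and consider
$$\mathcal E=\{\max_kR_k>\eta,\ \hat\sigma^2\le1+\eta^2\}\cap\bigcap_k\mathcal G_k .$$
On $\mathcal E$ all $|h_{kl}|\le1$. A block with $R_k>\eta$ then satisfies $\hat\sigma_{-kl}^2\le\hat\sigma_{-k}^2\le1-3\eta^2$ for all $l$. Thus
$$\eta^2\mathbf 1_{\mathcal E}\le\sum_{k,l}\min(h_{kl}^2,|h_{kl}|)\,\mathbf 1_{\mathcal G_k\cap\mathcal G_l}\,\mathbf 1\{\hat\sigma_{-kl}\le1-\eta^2\}.$$
The last indicator is independent of $(D_k,D_l)$. Its expectation is at most $(\beta+4\iota)/\eta^2$, because $\hat\sigma_{-kl}\ge\hat\sigma-2R_k-2R_l$. Lemma 1(c) gives
$$P(\mathcal E)\le4u(\beta+4\iota)/\eta^4\to0 .$$

By Lemma 1(b) and $\max_kR_k\le\hat\sigma/2$, the event $\bigcap_k\mathcal G_k$ fails with probability at most $2/u$. As $u$ is arbitrary, $\max_kR_k\to0$ in probability. Finally, $E\max_kR_k\le E\min(1,\max_kR_k)+\beta\to0$. ∎

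### 6.3 Proofs under Assumption (U)

Call a family of square integrable variables *regular* if the ratios $Y^2/EY^2$ of its nonzero members are uniformly integrable. Families range over all designs in the sequence.

**Lemma 2.**

*(a) Regularity is preserved by sums of any number of independent centered members, and by sums of two orthogonal members.*

*(b) If $X$ and $Z$ are independent vectors with regular linear forms, then $\langle X,Z\rangle$ is regular.*

*(c) Under (U), the linear forms of $A_k$, $W_k$ and $D_k$ are regular, and so are the $h_{kl}$.*

*(d) If the $h_{kl}$ are regular and (D) holds, then $\hat\sigma/\sigma\to1$ and $\max_kR_k/\sigma\to0$ in $L^2$.*

**Proof.** (a) By truncation, a family is regular exactly if for each $\eta>0$ its members split as $Y'+Y''$ with $\|Y'\|_4\le K_\eta\|Y\|_2$ and $\|Y''\|_2\le\eta\|Y\|_2$. For centered $Y$, both parts can be taken to be centered functions of $Y$. For independent sums, add the parts separately and use $\|\sum Y_j'\|_4^4\le3(\sum\|Y_j'\|_4^2)^2$. For two orthogonal terms, use the triangle inequality.

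(b) The variable $Y=E[\langle X,Z\rangle^2\mid Z]$ is a nonnegative combination of squared linear forms of $Z$. By convexity, $Y/EY$ is uniformly integrable. If $\omega'$ is a modulus of regularity for the linear forms of $X$, then
$$E\big[\langle X,Z\rangle^2\mathbf 1\{\langle X,Z\rangle^2>u^2EY\}\big]\le E[Y\mathbf 1\{Y>uEY\}]+\omega'(u)EY .$$

(c) Let $\xi$ be a standardized linear form of $\epsilon_{i1}$, and put $Y=\xi^2-1$. Choose $u$ with $\omega(u)\le1/2$. Then $EY^2/2\le(uEY^2)^{1/2}E|Y|$ and $E|Y|\le2$, so $EY^2\le16u$. The linear forms of the errors therefore have bounded kurtosis and are regular.

A linear form of $A_k$ equals $\operatorname{tr}(B(S-V))$ for some symmetric $B$. By (3.3), this is a sum of two orthogonal terms. The first is regular by (a). The second is proportional to
$$\sum_{t\ne t'}\epsilon_t^\top B\epsilon_{t'}=4E_J\Big[\Big(\sum_{t\in J}\epsilon_t\Big)^\top B\Big(\sum_{t\notin J}\epsilon_t\Big)\Big],$$
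with $J$ a uniformly random subset. The bracket is regular by (a) and (b). Its second moment $|J|(b-|J|)\operatorname{tr}((BV)^2)$ is at most that of the left side, which is $2b(b-1)\operatorname{tr}((BV)^2)$. By convexity, the left side is regular. The remaining claims follow from (a) and (b).

(d) Let $\sigma=1$. For $k\in\mathcal K_i$,
$$ER_k^2=\frac1{r_i}\operatorname{tr}\Big(\Gamma_i\Gamma+\frac{\Gamma_i^2}{r_i-1}\Big)\le2\rho\|\Gamma\|_F^2\le\rho. \tag{6.8}$$
Truncate each $h_{kl}^2$ at $uEh_{kl}^2$. The removed parts have total expectation at most $\omega'(u)$, where $\omega'$ is a modulus of regularity for the $h_{kl}$. The $k$-th row sum of the truncated parts is at most $uER_k^2\le u\rho$. By the Efron–Stein inequality, their total has variance at most $Ku^2\sum_k(ER_k^2)^2\le Ku^2\rho$. Since $E\hat\sigma^2=1$,
$$E|\hat\sigma^2-1|+E\max_kR_k^2\le K\big(u\sqrt\rho+\omega'(u)\big).$$
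Let first $\rho\to0$ and then $u\to\infty$. ∎

**The examples for (U).** For a fixed law, the centered quadratic forms make up a finite-dimensional subspace of $L^2$. Their standardized squares are dominated by the sum of the squares of an orthonormal basis.

Assumption (U) is preserved by linear maps. For standardized i.i.d. entries, split the form into the orthogonal parts $\sum_jB_{jj}(z_j^2-1)$ and $\sum_{j\ne j'}B_{jj'}z_jz_{j'}$, and apply Lemma 2(a) and (F3). For $\epsilon=\xi z$ with $z$ standard normal and $E\xi^2=1$, use the orthogonal parts $\xi^2(z^\top Bz-\operatorname{tr}B)$ and $(\xi^2-1)\operatorname{tr}B$, together with Lemma 2(a) and (b).

**Proof of Theorem 1.** Let $\sigma=1$. In (3.2), replace the $W_k$ one at a time by independent centered normal vectors with the same covariance matrices. At step $k$, the terms involving block $k$ add up to $\xi_k=2\langle W_k,Z_k\rangle$. Here $Z_k$ is $\delta$ plus a weighted sum of the other blocks, some of them already replaced.

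The variable $\xi_k$ and its replacement have the same first two conditional moments, and both are regular by Lemma 2. By (6.8),
$$E\xi_k^2=4(\delta^\top\Gamma_i\delta/r_i+ER_k^2)\le K\rho,\qquad\sum_kE\xi_k^2\le K .$$
Hence $\sum_kE\min(\xi_k^2,|\xi_k|^3)\to0$, and the same holds for the replacements. By Taylor's formula, the total change in $Ef(T)$ tends to zero, uniformly over functions $f$ whose second and third derivatives obey fixed bounds.

With normal blocks, (3.1) has the law of $T_G(\delta)$, by the usual orthogonal decomposition of a normal sample. Its variance is at least one. Smoothing indicator functions and applying (F1) completes the proof. ∎

**Proof of Corollary 2.** Part (a) follows from Lemma 2(c), Lemma 2(d) and Corollary 1.

For (b), put $Y_{it}=C_i\operatorname{vech}(\epsilon_{it}\epsilon_{it}^\top-V_i)$, with group means $\bar Y_i$. Let $Q^\circ$ be the sum over $(i,i')$ of the averages of $\langle Y_{it},Y_{i't'}\rangle$ over all pairs of distinct observations. Then $EQ^{\circ2}\ge2\|\Psi\|_F^2$.

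By (3.3), $T_0$ consists of the same averages, taken only over pairs from different blocks, and of terms involving three or four observations. Each of the latter vanishes when any one of its observations is integrated out, so it is orthogonal to $Q^\circ$. By symmetry, $E[\langle Y_{it},Y_{i't'}\rangle Q^\circ]$ depends only on $(i,i')$ for distinct observations. Hence $E[T_0Q^\circ]=EQ^{\circ2}$, and (3.4) gives
$$E(T_0-Q^\circ)^2\le\sigma^2-2\|\Psi\|_F^2=o(\sigma^2).$$
In the same way, $\operatorname{Cov}(\sum_kW_k-\sum_i\bar Y_i)=\Gamma-\Psi$. So
$$T^\circ=\|\delta\|^2+2\Big\langle\delta,\sum_i\bar Y_i\Big\rangle+Q^\circ$$
satisfies $E(T-T^\circ)^2=o(\sigma^2)$. As $T^\circ$ does not depend on the ordering, Jensen's inequality gives $E(\bar T-T^\circ)^2=o(\sigma^2)$ as well.

Since $\Gamma-\Psi\ge0$, we may write $G=G_\Psi+G'$ with independent normal summands. The difference between $T_G(\delta)$ and $\|\delta+G_\Psi\|^2-\operatorname{tr}\Psi$ then has mean zero and variance
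$$2\|\Gamma-\Psi\|_F^2+4\operatorname{tr}(\Psi(\Gamma-\Psi))+4\delta^\top(\Gamma-\Psi)\delta+2\sum_i\frac{\|\Gamma_i\|_F^2}{r_i-1}=o(\sigma^2).$$
By Theorems 1 and 2 and (F1), the Kolmogorov distance between $F^*$ and the law of $\|G_\Psi\|^2-\operatorname{tr}\Psi$ tends to zero in probability.

Every subsequence has a further subsequence along which the ordered eigenvalues of $\Psi/\sigma$ converge. Along it, $(\|G_\Psi\|^2-\operatorname{tr}\Psi)/\sigma$ converges in law to $\kappa_0Z_0+\sum_{j\ge1}\kappa_j(Z_j^2-1)$. Here the $Z_j$ are independent standard normal variables, $\kappa_j\ge0$, and the variance is one. This law is continuous and its support is an interval, so its quantiles are unique. Therefore $c^*=c_\Psi-\operatorname{tr}\Psi+o_P(\sigma)$. Theorem 1 and (F1) now give the rejection probabilities. ∎

### 6.4 Proofs under Assumption (H)

**Proof of Theorem 4.** For $k\in\mathcal K_i$, let $\Delta_k$ be the difference of the empirical covariance matrices of the $z_{it}$ in the two halves, divided by $2r_i$. Then $D_k=D_k^{(1)}+D_k^{(2)}$, where
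$$D_k^{(1)}=\sum_{j<j'}\Delta_{k,jj'}\,g_{ijj'},\qquad D_k^{(2)}=\sum_j\Delta_{k,jj}\,g_{ij}.$$
Accordingly, $H=H^{11}+H^{21}+(H^{21})^\top+H^{22}$.

The entries $\Delta_{k,jj'}$ with $j<j'$ are uncorrelated and have variance $1/(2r_i^2(b_i-1))$. Hence $r_i\operatorname{Cov}(D_k^{(1)})=\Omega_i$. The entries of $H^{11}$ are multilinear of degree four in the entries of the $z_{it}$, so they are regular by (F3). The proof of Lemma 2(d) therefore applies to $H^{11}$. By (3.4), the corresponding standard deviation $\sigma_1$ lies between $\sqrt2\|\Omega\|_F$ and $2\|\Omega\|_F$.

The diagonal entries $\Delta_{k,jj}$ are independent and centered. An empirical variance of $b$ observations is an average, over permutations, of means of $\lfloor b/2\rfloor$ independent terms $(z-z')^2/2$. By Jensen's inequality and (F4), its $\gamma$-th absolute central moment is at most $Kb^{1-\gamma}$. Thus
$$\sum_{k\in\mathcal K_i}E|\Delta_{k,jj}|^\gamma\le K\nu_i^{1-\gamma}.$$

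Row $k$ of $H^{21}$ is $\sum_j\Delta_{k,jj}\big(w_{kl}\langle g_{ij},D_l^{(1)}\rangle\big)_l$. Since $\gamma\le2$, the quantity $\|H^{21}\|_F^\gamma$ is at most the sum of the $\gamma$-th powers of the row norms. Apply (F4) conditionally on the other blocks, and then Jensen's inequality. This gives
$$E\|H^{21}\|_F^\gamma\le K\sum_{i,j}\nu_i^{1-\gamma}(g_{ij}^\top\Omega g_{ij})^{\gamma/2}.$$
Applying (F4) twice to each entry of $H^{22}$ gives
$$E\|H^{22}\|_F^\gamma\le K\sum_{i,j,i',j'}(\nu_i\nu_{i'})^{1-\gamma}|\langle g_{ij},g_{i'j'}\rangle|^\gamma .$$
So $E\|H-H^{11}\|_F\le K\Theta=o(\sigma_1)$. It follows that $s/\sigma_1\to1$ and $\lambda\to0$. Corollary 1 gives the remaining claims. ∎

**Proof of Corollary 3.** (a) The maps $\Phi_i:\operatorname{vech}B\mapsto\operatorname{vech}(L_iBL_i^\top)$ have singular values in $[1/K,K]$. Let $\Pi$ project onto the $d(d-1)/2$ off-diagonal coordinates. Then
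$$\Omega_i=\frac{C_i\Phi_i\Pi\Phi_i^\top C_i^\top}{2r_i(b_i-1)}.$$
Hence $\|\Omega_i\|_F\asymp d/n$. The matrix $\Omega$ has operator norm at most $K/n$ and rank at most $ad^2$. Together with $\|\Omega\|_F^2\ge\sum_i\|\Omega_i\|_F^2$, this gives $\|\Omega\|_F\asymp d\sqrt a/n$. Assumption (D) for the $\Omega_i$ follows from $an\to\infty$.

For vectors $x,y$ we have
$$2\langle\operatorname{vech}(xx^\top),\operatorname{vech}(yy^\top)\rangle=(x^\top y)^2+\sum_tx_t^2y_t^2 .$$
Summed over the columns $y$ of $L_{i'}$, this is at most $K\|x\|^2$. The absolute row sums of $P_a$ are at most two, so $\sum_{i',j'}|\langle g_{ij},g_{i'j'}\rangle|\le K$. Consequently,
$$\Theta^\gamma\le Kad\,(n^{1-3\gamma/2}+n^{2-2\gamma})\le Kad\,n^{2-2\gamma}.$$
Thus $\Theta/\|\Omega\|_F\le K\tau^{-1/q}\to0$, and Theorem 4 applies.

(b) We use the $\chi^2$ method for mixtures (Ingster and Suslina, 2003). Let $c\to0$ so slowly that $c^{2-4/q}\tau^{-1/q}\to\infty$. Put $\pi=c/(n\sqrt{ad})$ and $x=\pi^{-1/q}$, and define $y\in(0,1]$ by $\pi x^2+(1-\pi)y^2=1$.

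Under the null law, all entries of all observations are i.i.d. and symmetric. Their absolute value is $x$ with probability $\pi$ and $y$ otherwise. Under the alternatives, $\pi$ is replaced by $(1+e_{ij})\pi$ for coordinate $j$ in each group $i\le a/2$, where $e_{ij}=\pm1$.

Since $\pi x^2\to0$, all variances tend to one. All $q$-th absolute moments are at most three. So these laws eventually belong to the model, with diagonal $L_i$. Pairing each perturbed group with an unperturbed one shows that, for every choice of signs,
$$\|\delta\|^2\ge\tfrac12\lfloor a/2\rfloor\, d\,\pi^2(x^2-y^2)^2\ge K^{-1}c^{2-4/q}\,\tau^{-1/q}\,\frac{d\sqrt a}n .$$

For one entry and signs $e,e'$, the product of the two likelihood ratios has null expectation $1+ee'\pi/(1-\pi)$. The likelihood ratio of the uniform mixture over all signs therefore has second moment at most
$$\cosh(2n\pi)^{ad}\le\exp(2c^2)\to1 .$$
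So the total variation distance between the mixture and the null law tends to zero. The average power of any test over these alternatives thus exceeds its size by at most $o(1)$. ∎
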